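\documentclass{article}

\usepackage[top=2.5cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\XT}{X_{\mathbb{T}}}
\newcommand{\won}{\omega^{\mathrm{on}}}
\newcommand{\wcl}{\omega^{\mathrm{cl}}}
\newcommand{\llrr}[2]{\llbracket {#1}, {#2} \rrbracket}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ourparagraph}[1]{{\smallskip\noindent {\bf {#1}.}}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{method}{Method}

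\begin{document}

\begin{center}
{\Large \bf The Price of Real-Time Release for Repeated\\[3pt] Secure Computations with Bounded Distortion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{abstract}
The output of a secure computation leaks information about its inputs, and a bounded distortion of the output reduces this leakage. When the computation is repeated $k$ times, each output has to be opened before the later inputs exist. We determine what this costs in the worst case when all honest inputs are to be protected. An online mechanism with error at most $c\Delta$ in every round is compared with the best mechanism with error at most $\Delta$ that knows all honest inputs in advance. For fixed $c\geq 1$, and allowing one additive bit, the optimal ratio of their leakages is $\Theta((\log k)^{1/J})$ if $\lfloor c\rfloor=2J-1$, and $\Theta((\log k/\log\log k)^{1/J})$ if $\lfloor c\rfloor=2J$. This holds for Shannon leakage with attackers' inputs fixed in advance, and for min-entropy capacity with adaptive attackers. For both measures, $c=O(\log\log k)$ brings the ratio below any constant greater than $1$. For min-entropy capacity this order is necessary. The mechanism is deterministic, though not efficient in general, and the lower bounds apply to randomised mechanisms. Finally, if some honest inputs belong to spectators whose privacy is not counted, a bounded ratio for Shannon leakage is possible exactly when $c=\Omega(\sqrt{k})$.
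\end{abstract}

\section{Introduction}

Secure Multi-party Computation (SMC) lets several parties evaluate a function of their private inputs while revealing only its value. That value may itself disclose a great deal. Ah-Fat and Huth \cite{AH18} proposed to open an approximation that is guaranteed to lie within $\Delta$ of the true output, and to choose it so that as little information as possible leaks. They treat a single computation. They point to repeated computations on different but related inputs, such as daily health data, as a setting in which the risk also has to be managed.

Repetition raises a new difficulty. If all $k$ outputs could be withheld until the end, they would form one vector, and the optimal way to distort a vector is understood \cite{LKSC18}. Its leakage can be far below $k$ bits, because related inputs produce few essentially different streams of outputs. In practice each output is due before the next inputs are known. The mechanism must then choose an approximation without knowing whether a small change in the output is the start of a large one. If it reacts early, it discloses changes that were harmless. If it reacts late, it discloses the exact time at which it was forced to react.

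The standard remedies pay for every round. Rounding to a fixed grid is within one bit per round of the optimum \cite{CH26}. Fresh additive noise of magnitude $c\Delta$ can leak $\Omega(k/c^2)$ bits on streams whose optimal leakage is zero (Example~\ref{ex:noise}). We ask how much of this loss is unavoidable.

Allow an online mechanism an error of $c\Delta$ in each round. Compare it with a \emph{clairvoyant} mechanism, whose error is at most $\Delta$ and which sees all honest inputs in advance. The \emph{price of real-time release} is the least $r$ such that, for every $k$-round computation, some online mechanism leaks at most $r$ times the clairvoyant optimum, plus one bit. We use two measures of leakage. The first is Shannon leakage, for an arbitrary prior and attackers' inputs that are fixed in advance. The second is min-entropy capacity, for attackers who choose their inputs adaptively. In items 1--4 below, all honest inputs count as secret.

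\begin{enumerate}
\item We determine the price for every fixed $c\geq1$ and both measures, up to factors that depend only on $c$ (Theorem~\ref{thm:main}):
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\lfloor c\rfloor$ & $1$ & $2$ & $3$ & $4$ & $2J-1$ & $2J$\\ \hline
price & $\log k$ & $\frac{\log k}{\log\log k}$ & $\sqrt{\log k}$ & $\big(\frac{\log k}{\log\log k}\big)^{1/2}$ & $(\log k)^{1/J}$ & $\big(\frac{\log k}{\log\log k}\big)^{1/J}$\\ \hline
\end{tabular}
\end{center}
In particular, no constant loss of accuracy gives a constant price.

\item For every fixed $r>1$, a factor $c=O(\log\log k)$ gives price at most $r$. This order is optimal for min-entropy capacity. For Shannon leakage it is optimal up to a factor $O(\log\log\log k)$ (Theorem~\ref{thm:threshold}).

\item These upper bounds come from one deterministic rounding method, which satisfies a guarantee on each individual stream (Theorem~\ref{thm:pointwise}). It draws no random noise, but we do not claim that it is efficient.

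\item When the attackers supply no inputs and the clairvoyant min-entropy capacity is $R$, the method achieves capacity $2R$ with $c=O(\log(R+2))$, however many rounds there are (Corollary~\ref{cor:horizon}).

\item We show that spectators, that is, honest parties whose privacy is not counted, change the answer. With them, the worst-case excess Shannon leakage is of order $k/c^2$ for $c$ below a constant multiple of $\sqrt k$, and independent additive noise attains this order (Theorem~\ref{thm:spectators}).
\end{enumerate}

The results concern the ideal functionality, so they do not depend on the SMC protocol that implements it. With no attackers' inputs, they are also statements in source coding. They compare causal and non-causal $\epsilon$-entropy in the maximum norm, for arbitrary finite sources.

\ourparagraph{Outline of Paper} Section~\ref{sec:related} covers related work, Section~\ref{sec:background} fixes notation, and Section~\ref{sec:model} defines the model. Section~\ref{sec:upper} constructs the online mechanism. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:optimal} combines the two into the optimal trade-off. Spectators are treated in Section~\ref{sec:spectators}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss open questions and conclude.

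\section{Related Works}
\label{sec:related}

\paragraph{Information flow in SMC}
The division of the parties into attackers, targets and spectators, and the optimisation of privacy under a hard bound on distortion, are taken from \cite{AH18}. Ah-Fat and Huth later obtained closed forms for the leakage of three-party affine computations \cite{AH19}. Baccarini, Blanton and Zou \cite{BBZ} studied the leakage of averages, including repeated executions. Liao, Kosut, Sankar and Calmon \cite{LKSC18} characterised the optimal one-shot mechanism under a hard distortion constraint. Their answer is expressed through the probability that a reference distribution gives to the ball around the true value. We use the same quantity as the benchmark for an online mechanism.

\paragraph{Causal source coding}
Causal $\epsilon$-entropy goes back to Gorbunov and Pinsker \cite{GP73}, and causal source codes to Neuhoff and Gilbert \cite{NG82}. The cost of causality has been bounded additively, per sample, at high resolution \cite{LZ06} and for Gaussian sources \cite{DO12}. Closest to our setting, Cont and Heidari \cite{CH26} consider a deterministic bound on the error of every sample. They show that a simple causal quantiser is within one bit per sample of the optimal rate. Such a bound allows an excess of $k$ bits, so it is informative when the optimal leakage is at least of order $k$. Our bounds are multiplicative and apply however small the optimum is. Online tracking \cite{YZ12} also compares online and offline algorithms with bounded error, but it counts messages and does not charge for the information carried by their timing. We know of no earlier determination of the multiplicative cost of causality under a hard distortion constraint.

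\paragraph{Differential privacy}
Differential privacy under continual observation \cite{DNPR10} can require polynomially more error than batch release \cite{JRSS23}. Online and offline private query release are compared in \cite{NTU26}. These works use a different privacy notion, and their accuracy guarantees are probabilistic.

\paragraph{Sources of our techniques}
The proof of Lemma~\ref{lem:partition} adapts the dichotomy behind Indyk's nearest-neighbour data structure for $\ell_\infty$ \cite{Indyk01}: either a distribution on the line has a cheap cut, or its tails decay doubly exponentially. Andoni, Croitoru and P\u{a}tra\c{s}cu \cite{ACP08} proved that data structure optimal among decision trees. Our lower bounds need a different construction, since an online mechanism sees the whole past and may randomise. One step in them is the usual chain-rule argument for the greater-than and augmented index problems (see \cite{MNSW98}). Adaptive attackers are handled by a sequential form of Shtarkov's sum \cite{Shtarkov87,LAR24}. Section~\ref{sec:spectators} uses Hellinger distance as in \cite{BJKS04}, and noise whose square root varies slowly as in \cite{KORW08}.

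\section{Background and Notations}
\label{sec:background}

\ourparagraph{Notations}
Logarithms are in base $2$, and $\llrr{a}{b}$ is the set of integers from $a$ to $b$. All intervals are intervals of integers. For a sequence $x$ we write $x_{\leq t}=(x_1,\dots,x_t)$, and similarly $x_{<t}$. The symbols $\HH$, $\I$ and $\KL$ denote Shannon entropy, mutual information and relative entropy. For $o$ in $\Z^k$, let
\[
B_\Delta(o)=\{u\in\Z^k : |u_t-o_t|\leq\Delta \text{ for all } t\}.
\]

\ourparagraph{Min-entropy capacity}
The min-entropy capacity, or maximal leakage, of a channel $K(y\mid s)$ is $\log\sum_y\max_s K(y\mid s)$. It is the largest min-entropy leakage over all priors. It bounds the $g$-leakage for every prior and gain function, and also the Shannon leakage for every prior \cite{ACPS12}. It is at most the logarithm of the number of possible outputs.

\ourparagraph{Standard inequalities}
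If $P(B)=1$, then data processing gives
\begin{equation}
\label{eq:ball}
\KL(P\,\|\,Q)\geq \log\frac{1}{Q(B)}.
\end{equation}
Let $e$ be a uniform bit, and let $Y$ have law $P_e$ given $e$. Then $\I(e;Y)$ is the average of $\KL(P_0\|\bar P)$ and $\KL(P_1\|\bar P)$, where $\bar P=(P_0+P_1)/2$. Pinsker's inequality and the inequality $\KL(P\|Q)\geq\|\sqrt P-\sqrt Q\|_2^2$ therefore give, for every event $E$,
\begin{equation}
\label{eq:bit}
\I(e;Y)\geq \tfrac12\big(P_0(E)-P_1(E)\big)^2,
\qquad
\I(e;Y)\geq \tfrac14\big\|\sqrt{P_0}-\sqrt{P_1}\big\|_2^2 .
\end{equation}

\section{Information Flow for Repeated Computations}
\label{sec:model}

\subsection{Model}

A \emph{$k$-round computation} consists of the following data.
\begin{itemize}
\item A finite set $\cS$ of sequences $s=(s_1,\dots,s_k)$, and a prior $\pi$ on $\cS$. Here $s_t$ collects the honest inputs of round $t$. We write $S$ for a sequence drawn from $\pi$.
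\item For each round, a finite set from which the attackers choose their input $x_t$.
\item Integer-valued functions that define the outputs $o_t=f_t(x_{\leq t},s_{\leq t})$.
\end{itemize}
We call $o=(o_1,\dots,o_k)$ the \emph{stream}. The honest inputs of different rounds may be related in any way.

\begin{definition}
A \emph{mechanism} $K$ is a family of distributions $K_t(y_t\mid x_{\leq t},s,y_{<t})$ for the value $y_t\in\Z$ released in round $t$. It has \emph{distortion $\Delta$} if $|y_t-o_t|\leq\Delta$ always holds. It is \emph{online} if $K_t$ depends on $s$ only through $s_{\leq t}$. We write $K(y\,\|\,x,s)=\prod_t K_t(y_t\mid x_{\leq t},s,y_{<t})$.
\end{definition}

This covers mechanisms with private memory and private coins, including the additive approximations of \cite{AH18}. A mechanism that need not be online is called \emph{clairvoyant}. It knows all honest inputs from the start, but it receives the attackers' inputs only as they are submitted. If the attackers supply no inputs, a clairvoyant mechanism is just a batch mechanism for the vector $o$.

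\begin{assumption}
\label{ass:all}
Except in Section~\ref{sec:spectators}, every honest party is a target, so leakage is measured on the whole of $S$.
\end{assumption}

An upper bound on this leakage also bounds the leakage about any subset of the honest inputs. A \emph{strategy} $\sigma$ of the attackers chooses $x_t=\sigma_t(y_{<t})$. We write $\sigma(y)$ for the resulting sequence $x$.

\begin{definition}
The \emph{Shannon leakage} and the \emph{min-entropy capacity} of a mechanism $K$ are
\[
\cL_1(K)=\max_x\ \I(S;Y),
\qquad
\cL_\infty(K)=\max_\sigma\ \log\sum_y\max_{s\in\cS} K(y\,\|\,\sigma(y),s),
\]
where in the first formula $Y$ has law $K(\cdot\,\|\,x,S)$. For $\alpha\in\{1,\infty\}$, let $\wcl_\alpha(\Delta)$ be the infimum of $\cL_\alpha$ over all mechanisms with distortion $\Delta$. Let $\won_\alpha(\Delta)$ be the infimum over the online ones.
\end{definition}

Constant strategies are allowed in $\cL_\infty$, so $\cL_1\leq\cL_\infty$.

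\subsection{The Price of Real-Time Release}

\begin{definition}
For $\alpha\in\{1,\infty\}$ and real $c\geq1$, the \emph{price} $\rho_\alpha(k,c)$ is the infimum of all $r\geq1$ such that
\[
\won_\alpha(\lfloor c\Delta\rfloor)\leq r\cdot\wcl_\alpha(\Delta)+1
\]
for every $k$-round computation and every integer $\Delta\geq1$.
\end{definition}

The price is non-increasing in $c$.

\begin{example}
\label{ex:step}
Let the stream be $0$ until a secret time $\tau$, and $2\epsilon\Delta$ from then on, where $\epsilon=\pm1$ is a secret sign. A clairvoyant mechanism releases $\epsilon\Delta$ in every round and leaks one bit. With $c<2$, an online mechanism must release values of sign $\epsilon$ from time $\tau$ on, and it has no information on $\epsilon$ before $\tau$. It therefore leaks $\Omega(\log k)$ bits when $\tau$ and $\epsilon$ are uniform, as we will see in Lemma~\ref{lem:episode}. With $c=2$ it can release $0$ throughout and leak nothing.
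\end{example}

The example might suggest that a small constant $c$ removes the difficulty. We will show that it does not.

\section{Online Release via Adaptive Rounding}
\label{sec:upper}

Our mechanism keeps a public belief about what a good clairvoyant mechanism would release. In each round it partitions $\Z$ into intervals adapted to that belief and reveals the interval that contains the output. We first construct the partitions.

\subsection{Partitions of the Line}

Fix an integer $\Delta\geq1$. For an integer $c\geq1$, a \emph{$c$-partition} is a partition $\cI$ of $\Z$ into finite intervals, called cells. Each cell $I$ has a marked point $z_I\in I$ that is within $c\Delta$ of all points of $I$. Let $I^+$ be the set of integers within $\Delta$ of $I$. For a distribution $\mu$ on $\Z$ and $r>1$, put
\[
Z_r(\mu,\cI)=\sum_{I\in\cI}\mu(I^+)^r .
\]
The sets $I^+$ overlap, so their masses may sum to more than $1$. The exponent $r$ has to compensate for this overlap.

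\begin{lemma}
\label{lem:partition}
Let $\mu$ be a finitely supported distribution on $\Z$. Let $J\geq1$ be an integer, $0<\eta\leq1$ and $r>1$.
\begin{enumerate}
\item[(a)] If $r^J\geq20\log(2/\eta)$, then some $(2J-1)$-partition has $Z_r\leq1+\eta$.
\item[(b)] If $r\geq4$ and $r^J\log r\geq2\log(2/\eta)$, then some $2J$-partition has $Z_r\leq1+\eta$.
\item[(c)] If $r^J\geq20\log(2/\eta)$ and every non-zero value of $\mu$ is at least $\eta$, then some $(2J+1)$-partition has $Z_r\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma=1+1/J$ and $\kappa=\gamma^{1/(r-1)}$. Take integers $m'\leq m$, to be chosen below. For $j\geq0$ define the tails
\[
a_j=\mu\big((m+2j\Delta,\infty)\big),\qquad b_j=\mu\big((-\infty,m'-2j\Delta)\big).
\]

\ourparagraph{Step 1: partitioning a tail}
Let $p_i=m+(2i-1)\Delta$, and let $A_i=(p_i-\Delta,p_i+\Delta]$. For $i<i'$, the cell $I=(p_i,p_{i'}]$ has $I^+=A_i\cup\dots\cup A_{i'}$. All its points are within $(i'-i)\Delta$ of its midpoint, which is an integer in $I$.

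Fix $j\geq1$. Among the $J$ residue classes modulo $J$, choose one for which the sets $A_i$ with $i>j$ in that class have total mass at most $a_j/J$. Cut the half-line $(p_j,\infty)$ at the corresponding points $p_i$. The resulting cells have radius at most $J\Delta$. Each set $I^+$ has mass at most $a_{j-1}$, and these masses sum to at most $a_{j-1}+a_j/J\leq\gamma a_{j-1}$. These cells therefore contribute at most
\[
\gamma\, a_{j-1}^{\,r}
\]
to $Z_r$. By reflection, for $i\geq1$ the half-line $(-\infty,m'-(2i-1)\Delta)$ has a partition of the same radius that contributes at most $\gamma\, b_{i-1}^{\,r}$.

Complete these two partitions with the central cell $\llrr{m'-(2i-1)\Delta}{m+(2j-1)\Delta}$. Its enlargement has mass $1-a_j-b_i$. Since $r>1$, we obtain
\begin{equation}
\label{eq:central}
Z_r\leq 1+\big(\gamma a_{j-1}^{\,r}-a_j\big)+\big(\gamma b_{i-1}^{\,r}-b_i\big).
\end{equation}

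\ourparagraph{Step 2: choosing the cuts}
Suppose that
\begin{equation}
\label{eq:start}
(\kappa a_0)^{r^J}\leq\eta/2 .
\end{equation}
Call $j$ \emph{bad} if $\gamma a_{j-1}^{\,r}>a_j$. As $\gamma=\kappa^{r-1}$, a bad index satisfies $\kappa a_j\leq(\kappa a_{j-1})^r$. If $1,\dots,J-1$ are all bad, then
\[
\gamma a_{J-1}^{\,r}\leq(\kappa a_{J-1})^r\leq(\kappa a_0)^{r^J}\leq\eta/2 .
\]
So in every case some $j\leq J$ has $\gamma a_{j-1}^{\,r}-a_j\leq\eta/2$.

Suppose in addition that all non-zero values of $\mu$ are at least $\eta$. If $1,\dots,J$ are all bad, then $a_J\leq\eta/2$. This forces $a_J=0$, and then $J+1$ is not bad. So some $j\leq J+1$ has $\gamma a_{j-1}^{\,r}-a_j\leq0$. The same statements hold for the left tails if $b_0$ satisfies~\eqref{eq:start}.

\ourparagraph{Cases (a) and (c)}
Let $m=m'$ be a median of $\mu$, so that $a_0,b_0\leq1/2$. From $r^J\geq20$ we get $J(r-1)\geq\ln20$. Hence $\kappa\leq e^{1/\ln20}<\sqrt2$, and $(\kappa/2)^{r^J}\leq2^{-r^J/2}\leq\eta/2$. Thus \eqref{eq:start} holds on both sides. Mark the central cell at $m$. Step 2 and \eqref{eq:central} give both claims.

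\ourparagraph{Case (b)}
Put $\theta=1/(r-1)\leq1/3$. Let $m'$ be the least integer with $\mu((-\infty,m'])>\theta$, and let $m$ be the greatest integer with $\mu([m,\infty))>\theta$. Then $m'\leq m$ and $a_0,b_0\leq\theta$.

Suppose first that $m-m'\leq2\Delta$. For $r\geq4$ we have $\kappa\theta\leq2^{1/3}/(r-1)\leq r^{-1/2}$, so \eqref{eq:start} holds on both sides. For $i,j\leq J$, the central cell lies within $2J\Delta$ of its point $m'+\Delta$. Step 2 and \eqref{eq:central} give the claim.

Suppose now that $m-m'>2\Delta$. Use the cells $(m'+(2i-1)\Delta,\,m'+(2i+1)\Delta]$ for $i\in\Z$, marked at their midpoints. The enlargement of such a cell misses $(-\infty,m']$ if $i\geq1$, and it misses $[m,\infty)$ if $i\leq0$. Each enlargement thus has mass at most $1-\theta$. Their masses sum to $2$, so $Z_r\leq2(1-\theta)^{r-1}\leq2/e<1$.
\end{proof}

\subsection{The Mechanism}

A \emph{predictor} $Q$ is a family of finitely supported distributions $Q_t(u_t\mid x_{\leq t},u_{<t})$ on $\Z$. For each $x$ it defines a distribution $Q^x$ on $\Z^k$, whose marginal on the first $t$ coordinates depends only on $x_{\leq t}$. For each strategy $\sigma$ we have
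\begin{equation}
\label{eq:kraft}
\sum_u Q^{\sigma(u)}(u)=1 .
\end{equation}

\begin{method}
\label{met:round}
Fix a predictor $Q$ and a rule that assigns a $c$-partition $\cI(\mu)$ to each distribution $\mu$. In round $t$, let $I_1,\dots,I_{t-1}$ be the cells selected so far.
\begin{enumerate}
\item Let $\mu_t$ be the law of $u_t$ under $Q^x$, conditioned on $u_i\in I_i^+$ for all $i<t$. If this event has probability $0$, let $\mu_t$ be the point mass at $0$.
\item Let $I_t$ be the cell of $\cI(\mu_t)$ that contains $o_t$, and release $y_t=z_{I_t}$.
\end{enumerate}
\end{method}

This mechanism is deterministic and online, and it has distortion $c\Delta$. Each marked point lies in its own cell. So, by induction, $\mu_t$ is determined by $x_{\leq t}$ and $y_{<t}$.

\begin{theorem}
\label{thm:pointwise}
Let $\eta\geq0$, and suppose that every partition used by Method~\ref{met:round} satisfies $Z_r(\mu_t,\cI(\mu_t))\leq1+\eta$. Then there is a predictor $P$ such that, for every $x$ and every stream $o$, the released sequence $y$ satisfies
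\begin{equation}
\label{eq:pointwise}
\log\frac1{P^x(y)}\leq r\cdot\log\frac1{Q^x(B_\Delta(o))}+k\log(1+\eta).
\end{equation}
\end{theorem}

\begin{proof}
Given $x_{\leq t}$ and $y_{<t}$, assign the mass $\mu_t(I^+)^r/(1+\eta)$ to $z_I$, for each cell $I$ of $\cI(\mu_t)$. These masses sum to at most $1$. Place the remaining mass arbitrarily, and define $P_t$ arbitrarily on histories that cannot occur. If $Q^x(B_\Delta(o))=0$ there is nothing to prove. Otherwise, since $B_\Delta(o)\subseteq I_1^+\times\dots\times I_k^+$, none of the conditioning events is null, and
\[
(1+\eta)^kP^x(y)\geq\prod_{t=1}^k\mu_t(I_t^+)^r=Q^x(I_1^+\times\dots\times I_k^+)^r\geq Q^x(B_\Delta(o))^r. \qedhere
\]
\end{proof}

It remains to extract a good predictor from a clairvoyant mechanism.

\begin{theorem}
\label{thm:upper}
Let $c=2J-1$ and let $J,r,\eta$ be as in Lemma~\ref{lem:partition}(a), or let $c=2J$ and let $J,r,\eta$ be as in Lemma~\ref{lem:partition}(b). Let $N$ be a clairvoyant mechanism with distortion $\Delta$, and let $\alpha\in\{1,\infty\}$. Then there is a deterministic online mechanism $M$ with distortion $c\Delta$ such that
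\[
\cL_\alpha(M)\leq r\cdot\cL_\alpha(N)+k\log(1+\eta).
\]
For $\alpha=1$, the same inequality holds between the Shannon leakages of $M$ and $N$ at each fixed $x$.
\end{theorem}

\begin{proof}
Let $M$ be Method~\ref{met:round} with the partitions of Lemma~\ref{lem:partition} and the predictor $Q$ described below. Let $P$ be given by Theorem~\ref{thm:pointwise}. Write $o(x,s)$ for the stream.

\ourparagraph{Case $\alpha=1$}
Put $Q^x(u)=\sum_s\pi(s)N(u\,\|\,x,s)$. Its marginal on $u_{\leq t}$ depends only on $x_{\leq t}$, so it comes from a predictor. Fix $x$, and let $U$ and $Y$ be the outputs of $N$ and $M$. The distribution $N(\cdot\,\|\,x,s)$ is supported on $B_\Delta(o(x,s))$. By \eqref{eq:ball},
\[
\E\log\frac1{Q^x(B_\Delta(o(x,S)))}\leq\E\,\KL\big(N(\cdot\,\|\,x,S)\,\big\|\,Q^x\big)=\I(S;U).
\]
Moreover $\I(S;Y)\leq\HH(Y)\leq\E\log(1/P^x(Y))$. Taking expectations in \eqref{eq:pointwise} proves the claim.

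\ourparagraph{Case $\alpha=\infty$}
Let $R=\cL_\infty(N)$. Define $G_k(x,u)=\max_sN(u\,\|\,x,s)$ and, going backwards,
\[
G_{t-1}(x_{<t},u_{<t})=\max_{x_t}\sum_{u_t}G_t(x_{\leq t},u_{\leq t}).
\]
This recursion optimises over all strategies, so $G_0=2^R$. By construction, we can choose a predictor with $Q_t(u_t\mid x_{\leq t},u_{<t})\geq G_t/G_{t-1}$ whenever $G_{t-1}>0$. The product of these ratios telescopes, which gives $Q^x(u)\geq2^{-R}N(u\,\|\,x,s)$ for all $x,u,s$. Summing over $u$ in the ball yields $Q^x(B_\Delta(o(x,s)))\geq2^{-R}$.

Now fix a strategy $\sigma$ against $M$. By \eqref{eq:pointwise}, each sequence $y$ that can be released satisfies $P^{\sigma(y)}(y)\geq2^{-rR}(1+\eta)^{-k}$. By \eqref{eq:kraft} applied to $P$, there are at most $2^{rR}(1+\eta)^k$ such sequences.
\end{proof}

Taking $\eta=1/(2k)$ makes the additive term less than one bit. If the clairvoyant leakage $R$ satisfies $0<R\leq k$, we may instead take $\eta=R/k$. This gives leakage at most $R\cdot\big((20\log(2k/R))^{1/J}+\log e\big)$ with distortion $(2J-1)\Delta$, a bound whose factor depends only on the leakage per round. In the following situation the dependence on $k$ disappears altogether.

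\begin{corollary}
\label{cor:horizon}
Suppose that the attackers supply no inputs, and let $R=\wcl_\infty(\Delta)$. For every integer $J\geq1$,
\[
\won_\infty\big((4J+2)\Delta\big)\leq\big(20(R+1)\big)^{1/J}\cdot R .
\]
In particular, online capacity $2R$ is attainable with distortion $O(\Delta\log(R+2))$.
\end{corollary}

\begin{proof}
Choose a maximal family of streams whose pairwise distances in the maximum norm exceed $2\Delta$. Their balls of radius $\Delta$ are disjoint. Every mechanism with distortion $\Delta$ therefore has capacity at least the logarithm of the size of the family, and so the family has at most $2^R$ members. By maximality, every stream is within $2\Delta$ of a member.

Let $Q$ be uniform on the family, and run Method~\ref{met:round} with $2\Delta$ in place of $\Delta$. All non-zero values of each $\mu_t$ are at least $2^{-R}$. Lemma~\ref{lem:partition}(c), with $\eta=2^{-R}$ and $r=(20(R+1))^{1/J}$, provides partitions with $Z_r\leq1$. By Theorem~\ref{thm:pointwise} with no additive term, every released sequence has $P(y)\geq2^{-rR}$. So there are at most $2^{rR}$ of them. For the last claim, take $J=\lceil\log(20(R+1))\rceil$.
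\end{proof}

\section{Limits of Online Release}
\label{sec:lower}

In both constructions of this section, the attackers supply no inputs and the honest input is the stream itself, so $o_t=s_t$.

The streams are staircases whose jumps occur at finer and finer time scales. A clairvoyant mechanism has to disclose the approximate time of every jump \emph{except the last}. An online mechanism cannot tell whether the current jump is the last. It must have reacted by the time the staircase reaches its full height, so it must react at some step. We arrange that each jump carries many times more information than all the earlier ones together. Whichever step the mechanism reacts to, the staircases that end at this step make it pay far more than the clairvoyant mechanism does.

\subsection{A Lower Bound for Both Measures}
\label{sec:both}

Fix integers $c\geq1$ and $q\geq4$, and a distortion $\Delta'<(c+1)\Delta$. Put $n=\lfloor c/2\rfloor+1$ and define the heights
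\[
v_0=0,\qquad v_j=\big(c+1-2(n-j)\big)\Delta\quad(1\leq j\leq n).
\]
Then $v_n=(c+1)\Delta$, and $v_{j+1}-v_j=2\Delta$ for $j\geq1$. The first height $v_1$ is $2\Delta$ if $c$ is odd and $\Delta$ if $c$ is even. Let
\[
A=\begin{cases}q&\text{if $c$ is odd,}\\ \lceil\log q\rceil&\text{if $c$ is even,}\end{cases}
\qquad L_j=Aq^{j-1},\qquad \Lambda=\sum_{j=1}^nL_j\leq2Aq^{n-1}.
\]
An \emph{episode} has $2^\Lambda$ rounds. We index them by tuples $t=(t_1,\dots,t_n)$ with $t_j\in\{0,1\}^{L_j}$, in lexicographic order.

A \emph{random pair at level $j$} is a pair $(a_j,b_j)$ of strings of length $L_j$, drawn as follows. Choose $\ell$ uniformly in $\llrr{1}{L_j}$. Choose uniform strings $p$ of length $\ell-1$ and $p'$ of length $L_j-\ell$. Set
\[
a_j=p\,0\,p',\qquad b_j=p\,0\,1\cdots1 .
\]
Note that $a_j\leq b_j$.

\begin{definition}
A random \emph{scenario} $\Omega$ consists of the following independent choices:
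\begin{itemize}
\item a depth $D\in\llrr1n$, with $\Pr[D=d]=q^{1-d}$ for $d\geq2$, so that $\Pr[D=1]\geq1/2$;
\item a uniform sign $\epsilon=\pm1$;
\item given $D$, a random pair $(a_j,b_j)$ at each level $j<D$, and a uniform string $a_D\in\{0,1\}^{L_D}$.
\end{itemize}
Its jump times are $\tau_j=(b_1,\dots,b_{j-1},a_j,0,\dots,0)$ for $j\leq D$. Its \emph{signal} is $o_t=\epsilon v_i$, where $i$ is the number of $j\leq D$ with $\tau_j\leq t$.
\end{definition}

\begin{lemma}
\label{lem:codeword}
There is a function $W$ of the scenario, with values in $\Z^{2^\Lambda}$, that is always within $\Delta$ of the signal. It takes at most $2n2^\Lambda$ values, and $\HH(W)\leq\bar h$, where $\bar h=6nA/q$.
\end{lemma}

\begin{proof}
For $j<D$ put $\beta_j=(b_1,\dots,b_j,0,\dots,0)$, so that $\tau_j\leq\beta_j\leq\tau_{j+1}$. If exactly $i$ of these times are at most $t$, set $W_t=\epsilon(v_{i+1}-\Delta)$. At such a time the signal has made $i$ or $i+1$ jumps, so it is within $\Delta$ of $W_t$.

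The sequence $W$ is determined by $D$, $\epsilon$ and $b_1,\dots,b_{D-1}$, which bounds the number of its values. The expected total length of these strings is at most
\[
\sum_{d=2}^nq^{1-d}\cdot2Aq^{d-2}\leq2nA/q .
\]
If $c$ is odd, then $D$ and $\epsilon$ contribute at most $\log n+1\leq2n=2nA/q$ bits.

If $c$ is even, then $W=0$ whenever $D=1$, so the sign matters only when $D\geq2$. This event has probability at most $2/q\leq1/2$, and its indicator has entropy at most $(2/q)\log(eq/2)$. So $D$ and $\epsilon$ contribute at most $(2/q)(A+2+\log n)\leq4nA/q$ bits, where we used $A\geq2$ and $n\geq2$.
\end{proof}

\begin{lemma}
\label{lem:episode}
For one episode, the output $Y$ of any online mechanism with distortion $\Delta'$ satisfies
\[
\I(\Omega;Y)\geq\frac{A}{16n}.
\]
\end{lemma}

\begin{proof}
Consider an auxiliary experiment. Draw $\epsilon$ and independent random pairs at all $n$ levels, and put $t^*=(b_1,\dots,b_n)$. For $0\leq d\leq n$, run the mechanism up to time $t^*$ on the signal that has only the jumps $\tau_1,\dots,\tau_d$. Let
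\[
g_d=\Pr[\epsilon Y_{t^*}>0].
\]
This is well defined for $d=0$ too, since the zero sequence up to $t^*$ is a prefix of any signal whose first string exceeds $b_1$. For $d=0$ the output is independent of $\epsilon$, so $g_0\leq1/2$. For $d=n$ the signal at $t^*$ is $\epsilon(c+1)\Delta$, so $g_n=1$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:hybrid}
\sum_{d=1}^n(g_d-g_{d-1})^2\geq\frac1{4n}.
\end{equation}

Return to the real scenario and condition on $D=d$. Let $C$ consist of $\epsilon$ and the pairs at levels below $d$. The string $a_d$ is uniform and independent of $C$. Write $a_d[\ell]$ for its $\ell$-th bit and $a_d[{<}\ell]$ for the preceding bits. By the chain rule,
\begin{equation}
\label{eq:chain}
\I(a_d;Y\mid C,D=d)=\sum_{\ell=1}^{L_d}\I\big(a_d[\ell];Y\mid C,\,a_d[{<}\ell],\,D=d\big).
\end{equation}
Given $\ell$, $C$ and $p=a_d[{<}\ell]$, apply the following randomised test to $Y$. Set $b_d=p\,0\,1\cdots1$, and draw $b_{d+1},\dots,b_n$ independently, as in random pairs. Accept if $\epsilon Y_{t^*}>0$, where $t^*=(b_1,\dots,b_n)$. We average the acceptance probability over $C$, $p$ and a uniform $\ell$.
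\begin{itemize}
\item If $a_d[\ell]=0$, then $(a_d,b_d)$ is a random pair at level $d$. The average acceptance probability is $g_d$.
\item If $a_d[\ell]=1$, then $a_d>b_d$, and so $\tau_d>t^*$. Up to time $t^*$ the signal has only its first $d-1$ jumps. As the mechanism is online, the average acceptance probability is $g_{d-1}$.
\end{itemize}
By \eqref{eq:bit} and Jensen's inequality, \eqref{eq:chain} is at least $\frac12L_d(g_d-g_{d-1})^2$. Finally, $\Pr[D=d]\cdot L_d\geq A/2$ for every $d$. Hence
\[
\I(\Omega;Y)\geq\sum_{d=1}^n\Pr[D=d]\cdot\I(a_d;Y\mid C,D=d)\geq\frac A4\sum_{d=1}^n(g_d-g_{d-1})^2,
\]
and \eqref{eq:hybrid} completes the proof.
\end{proof}

We now repeat the episode under a budget. This makes the additive bit irrelevant, and it makes the clairvoyant leakage small in the worst case as well as on average.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $k_0$ with the following property. Let $k\geq k_0$, and let $c,q,n,\Lambda$ be as above, with $\Lambda\leq\frac12\log k$. Then, for $\alpha\in\{1,\infty\}$ and every real $c'$ with $1\leq c'<c+1$,
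\[
\rho_\alpha(k,c')\geq\frac{q}{1152\,n^2}.
\]
\end{theorem}

\begin{proof}
Let $\Delta'=\lfloor c'\Delta\rfloor$, $m=\lfloor k/2^\Lambda\rfloor\geq\sqrt k-1$ and $\Gamma=2m\bar h$. Draw independent scenarios $\Omega_1,\dots,\Omega_m$, and let $W^{(1)},\dots,W^{(m)}$ be the sequences given by Lemma~\ref{lem:codeword}. Put $\lambda(w)=-\log\Pr[W=w]$. Call episode $i$ \emph{live} if $\sum_{j<i}\lambda(W^{(j)})\leq\Gamma$. The stream $S$ is the signal of $\Omega_i$ in each live episode $i$, and it is $0$ in all other rounds. By Markov's inequality, each episode is live with probability at least $1/2$.

A clairvoyant mechanism can fix scenarios that produce the given stream, release $W^{(i)}$ in each live episode, and release $0$ elsewhere. If $i$ is the last live episode, then $(W^{(1)},\dots,W^{(i-1)})$ has probability at least $2^{-\Gamma}$. So there are at most $m\cdot2^\Gamma\cdot2n2^\Lambda\leq2nk2^\Gamma$ possible outputs. Since $n$ and $q$ are at most $\Lambda$, we have $m\bar h\geq\log(2nk)$ for large $k$. Hence
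\begin{equation}
\label{eq:cl}
\wcl_1(\Delta)\leq\wcl_\infty(\Delta)\leq3m\bar h=\frac{18nAm}{q}.
\end{equation}

Now take an online mechanism with distortion $\Delta'$, and let $Y^{(i)}$ be its output during episode $i$. Fix values of $\Omega_{<i}$ for which episode $i$ is live. The map from the signal of $\Omega_i$ to $Y^{(i)}$ is then an online mechanism for one episode. By Lemma~\ref{lem:episode},
\[
\I(S;Y)=\I(\Omega_1,\dots,\Omega_m;Y)\geq\sum_{i=1}^m\I\big(\Omega_i;Y^{(i)}\mid\Omega_{<i}\big)\geq\frac{mA}{32n}.
\]
For large $k$, this gives $\won_\infty(\Delta')\geq\won_1(\Delta')\geq1+mA/(64n)$. Comparing with \eqref{eq:cl} proves the theorem.
\end{proof}

The theorem does not rely on correlations between the inputs of different rounds. The law of the stream has rational probabilities, so $o_t$ can be generated from $o_{<t}$ and a fresh uniform input from a finite set. Given the stream so far, these inputs can be resampled online. An online mechanism that sees them can therefore be simulated by one that sees only the stream, and both bounds in the proof persist.

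\subsection{A Sharper Lower Bound for Min-Entropy Capacity}

The factor $n^2$ in Theorem~\ref{thm:lower} matters when $c$ grows with $k$. For min-entropy capacity we can avoid it by using a staircase that is twice as high.

\begin{theorem}
\label{thm:capacity}
Fix real numbers $q>r>1$, and let $A=\lceil(\log\log k)^2\rceil$. If $k$ is large enough in terms of $q$ and $r$, and if $c\geq1$ satisfies $\lceil Aq^{\lfloor c\rfloor+1}\rceil\leq\frac12\log k$, then $\rho_\infty(k,c)>r$.
\end{theorem}

\begin{proof}
Let $n=\lfloor c\rfloor+1$ and $\Delta'=\lfloor c\Delta\rfloor<n\Delta$. Put $\Lambda_0=0$, and $\Lambda_d=\lceil Aq^d\rceil$ for $1\leq d\leq n$. For large $k$ these integers increase strictly. The rounds of an episode are now indexed by tuples $(t_1,\dots,t_n)$ with $t_j\in\{0,1\}^{\Lambda_j-\Lambda_{j-1}}$.

A signal of depth $d\in\llrr1n$ is specified by arbitrary strings $a_1,\dots,a_d$ of these lengths. Its jump times are $\tau_j=(a_1,\dots,a_j,0,\dots,0)$. The signal and its \emph{codeword} are
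\[
o_t=2\Delta\cdot\#\{j\leq d:\tau_j\leq t\},
\qquad
w_t=\Delta+2\Delta\cdot\#\{j<d:\tau_j\leq t\}.
\]
They are within $\Delta$ of each other, and there are at most $2^{\Lambda_{d-1}}$ codewords of depth $d$. Give a signal of depth $d$, and its codeword, the \emph{cost} $\lambda_d=\Lambda_{d-1}+\log(2n)\geq1$. The sum of $2^{-\mathrm{cost}}$ over all codewords is at most $1$.

Fix $q'$ with $r<q'<q$. Since $n=O(\log\log k)$, we have $\log(2n)=o(A)$. So for large $k$,
\begin{equation}
\label{eq:ratio}
\Lambda_d-\log n\geq q'\lambda_d\qquad(1\leq d\leq n).
\end{equation}

\ourparagraph{One episode}
We claim that for every online mechanism $K$ with distortion $\Delta'$ there is a depth $d$ such that
\begin{equation}
\label{eq:flag}
\sum_y\ \max_{o\text{ of depth }d}K(y\mid o)\geq\frac{2^{\Lambda_d}}{n}\geq2^{q'\lambda_d}.
\end{equation}
Let $F(y)$ be the first time at which $y_t>\Delta'$, if there is one. Run $K$ on the signal of depth $n$ with uniform strings $a_1,\dots,a_n$. The signal is $0$ before $\tau_1$, and it equals $2n\Delta>2\Delta'$ at $\tau_n$. Hence $\tau_1\leq F\leq\tau_n$. Define the events $E_d=\{\tau_d\leq F<\tau_{d+1}\}$ for $d<n$, and $E_n=\{F=\tau_n\}$. One of them, say $E_d$, has probability at least $1/n$.

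On $E_d$, the index $F$ begins with $(a_1,\dots,a_d)$. If $d<n$, then $E_d$ depends only on the outputs before $\tau_{d+1}$, and until that time the signals of depths $d$ and $n$ agree. So, on a uniform signal of depth $d$, the index $F(Y)$ begins with $(a_1,\dots,a_d)$ with probability at least $1/n$. For distinct tuples $(a_1,\dots,a_d)$ these events are disjoint sets of outputs. Summing over the $2^{\Lambda_d}$ tuples and using \eqref{eq:ratio} gives \eqref{eq:flag}.

\ourparagraph{Many episodes}
Let $m=\lfloor k/2^{\Lambda_n}\rfloor\geq\sqrt k-1$. The set $\cS$ consists of all streams built as follows. Concatenate arbitrary signals until their total cost first reaches $m$, and then pad with zeros. This takes at most $m$ episodes. The corresponding sequences of codewords form a prefix-free set, and each has total cost at most $m+\lambda_n$. By Kraft's inequality,
\[
\wcl_\infty(\Delta)\leq m+\lambda_n=(1+o(1))\,m .
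\]

Take an online mechanism. Consider a history of complete episodes and released values that has positive probability, and let $\lambda$ be its total cost. Let $V$ be the sum, over all future outputs, of their largest conditional probability over all continuations of the stream. We show by backward induction that $V\geq2^{q'(m-\lambda)}$.

If $\lambda\geq m$, then $V\geq1$ suffices. Otherwise, apply \eqref{eq:flag} to the conditional mechanism for the next episode, and obtain a depth $d$. For each output of that episode, choose the signal of depth $d$ that attains the maximum in \eqref{eq:flag}. Apply the induction hypothesis to the extended history. This gives
\[
V\geq2^{q'\lambda_d}\cdot2^{q'(m-\lambda-\lambda_d)}=2^{q'(m-\lambda)} .
\]
For the empty history we obtain $\won_\infty(\Delta')\geq q'm$. Thus $\rho_\infty(k,c)\geq q'-o(1)>r$.
\end{proof}

\section{Optimal Trade-Off Between Accuracy and Privacy in Real Time}
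\label{sec:optimal}

We can now determine the price. Both theorems of this section are under Assumption~\ref{ass:all}.

\begin{theorem}
\label{thm:main}
Fix a real $c\geq1$ and $\alpha\in\{1,\infty\}$. As $k\to\infty$, with implied constants that depend only on $c$,
\[
\rho_\alpha(k,c)=
\begin{cases}
\Theta\big((\log k)^{1/J}\big)&\text{if }\lfloor c\rfloor=2J-1,\\[4pt]
\Theta\big((\log k/\log\log k)^{1/J}\big)&\text{if }\lfloor c\rfloor=2J.
\end{cases}
\]
\end{theorem}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\eta=1/(2k)$. If $\lfloor c\rfloor=2J-1$, take $r=(20\log(4k))^{1/J}$. If $\lfloor c\rfloor=2J$, take $r=(3J\log(4k)/\log\log k)^{1/J}$. Then $r^J\log r=(3-o(1))\log(4k)$, so the condition of Lemma~\ref{lem:partition}(b) holds for large $k$.

For the lower bounds, apply Theorem~\ref{thm:lower} with the integer $\lfloor c\rfloor$. If $\lfloor c\rfloor=2J-1$, then $n=J$ and $\Lambda\leq2q^J$, and we take $q=\lfloor(\frac14\log k)^{1/J}\rfloor$. If $\lfloor c\rfloor=2J$, then $n=J+1$ and $\Lambda\leq2\lceil\log q\rceil q^J$, and we take $q=\lfloor(\log k/(8\log\log k))^{1/J}\rfloor$. In both cases $q\geq4$ and $\Lambda\leq\frac12\log k$ for large $k$.
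\end{proof}

The parties may instead fix the price that they accept, and ask how much accuracy they must give up. Let
\[
c_\alpha(k,r)=\inf\{c\geq1:\rho_\alpha(k,c)\leq r\}.
\]

\begin{theorem}
\label{thm:threshold}
Fix $r>1$. As $k\to\infty$,
\[
(1-o(1))\frac{\log\log k}{\log r}\leq c_\infty(k,r)\leq(2+o(1))\frac{\log\log k}{\log r},
\]
and
\[
\Omega\Big(\frac{\log\log k}{\log\log\log k}\Big)\leq c_1(k,r)\leq(2+o(1))\frac{\log\log k}{\log r}.
\]
\end{theorem}

\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper} with $\eta=1/(2k)$, $c=2J-1$ and $J=\lceil\log(20\log(4k))/\log r\rceil$.

For each fixed $q>r$, Theorem~\ref{thm:capacity} gives $c_\infty(k,r)\geq(1-o(1))\log\log k/\log q$. Since $q$ can be taken arbitrarily close to $r$, the first lower bound follows.

For the second, apply Theorem~\ref{thm:lower} with
\[
n=\Big\lfloor\frac{\log\log k}{3\log\log\log k}\Big\rfloor,\qquad c=2n-1,\qquad q=\lceil1152\,n^2r\rceil+1 .
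\]
Then $\Lambda\leq2q^n\leq(\log k)^{2/3+o(1)}$, so the theorem applies and gives $\rho_1(k,c)>r$.
\end{proof}

\section{Computations with Spectators}
\label{sec:spectators}

We now drop Assumption~\ref{ass:all}. The honest inputs $S$ consist of the targets' inputs $\XT$ and the spectators' inputs, which are independent of $\XT$. The leakage of a mechanism is $\max_x\I(\XT;Y)$. We write $\wcl_{\mathbb T}$ and $\won_{\mathbb T}$ for its optimal values. A clairvoyant mechanism can now release a sequence of high entropy that says almost nothing about $\XT$. An online mechanism cannot always imitate this.

\begin{theorem}
\label{thm:spectators}
Let $k\geq2$ and $\Delta'\geq\Delta\geq1$ be integers.
\begin{enumerate}
\item There is a distribution $\varphi$ on $\llrr{-\Delta'}{\Delta'}$, depending only on $\Delta'$, with the following property. In every $k$-round computation, adding independent noise with law $\varphi$ in each round leaks at most $\wcl_{\mathbb T}(\Delta)+O(k\Delta^2/\Delta'^2)$. The implied constant is absolute.
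\item Let $n=\lfloor\Delta'/\Delta\rfloor+1$. There is a $k$-round computation with independent uniform inputs such that
\[
\wcl_{\mathbb T}(\Delta)\leq1\qquad\text{and}\qquad\won_{\mathbb T}(\Delta')\geq\frac{\lfloor k/2\rfloor}{4n^2}.
\]
\end{enumerate}
Consequently, with spectators, the price for Shannon leakage is bounded if and only if $c=\Omega(\sqrt k)$.
\end{theorem}

\begin{proof}
\ourparagraph{Upper bound}
Let $m=\Delta'+1$, and put $a(i)=\max(0,m-|i|)$ and $b(i)=\max(0,m+\Delta-|i|)$. Define $\varphi=a^2/\norm a_2^2$ and $\psi=b^2/\norm b_2^2$. We have $\norm a_2^2=(2m^3+m)/3$, and $\norm b_2^2\leq8\norm a_2^2$.

For $|\delta|\leq\Delta$, let $a_\delta$ and $\varphi_\delta$ be the translates of $a$ and $\varphi$ by $\delta$. Then $0\leq b-a_\delta\leq2\Delta$. It follows that $\varphi_\delta\leq8\psi$, and that
\[
\big\|\sqrt{\varphi_\delta}-\sqrt\psi\big\|_2\leq\frac{2\norm{a_\delta-b}_2}{\norm b_2}=O(\Delta/m).
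\]
Bounding relative entropy by the $\chi^2$-divergence gives
\[
\KL(\varphi_\delta\,\|\,\psi)\leq\log e\cdot\sum_{i:\,\psi(i)>0}\frac{(\varphi_\delta(i)-\psi(i))^2}{\psi(i)}\leq\log e\cdot(1+\sqrt8)^2\big\|\sqrt{\varphi_\delta}-\sqrt\psi\big\|_2^2=O(\Delta^2/m^2).
\]
Fix $x$. Let $Y$ be the noisy stream, and let $U$ be the output of any mechanism with distortion $\Delta$, run independently on the same inputs. Given $S$ and $U$, the coordinates of $Y-U$ are independent, with laws $\varphi_{\delta_t}$ where $|\delta_t|\leq\Delta$. Comparing with the product law $\psi^{\otimes k}$ gives $\I(S;Y\mid U)=O(k\Delta^2/m^2)$. Finally, $\I(\XT;Y)\leq\I(\XT;U)+\I(S;Y\mid U)$.

\ourparagraph{Lower bound}
Let $m=kn+1$. Group the rounds into $\lfloor k/2\rfloor$ pairs with independent inputs, and output $0$ in any remaining round. In the first round of a pair, the target supplies a uniform bit $e$, and a spectator supplies a uniform $v\in\llrr0{m-1}$. In the second round, a spectator supplies a uniform bit $b$. With $u=v-(e\oplus b)$, the two outputs are
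\[
2\Delta v\qquad\text{and}\qquad(2\Delta'+1)(2u+b).
\]
A clairvoyant mechanism releases $(2u+1)\Delta$ in the first round and the exact output in the second. It reveals only $(u,b)$. This pair leaves $e$ uniform unless $u\in\{-1,m-1\}$, which has probability $1/m$. The total leakage is therefore at most $k/m\leq1$.

Now take an online mechanism with distortion $\Delta'$. The target's bits are independent, so $\I(\XT;Y)$ is at least the sum over the pairs of $\I(e;Y)$. Fix a pair, and let $Y'$ be the value released in its first round. The value released in its second round determines $(u,b)$. Hence $\I(e;Y)\geq\I(e;Y'\mid u,b)$.

Let $K_{v,e}$ be the law of $Y'$ given $(v,e)$. As the mechanism is online, further conditioning on $b$ does not change this law. Each $(u,b)$ with $0\leq u\leq m-2$ has probability $1/(2m)$, and given such a pair $e$ is uniform. By \eqref{eq:bit},
\[
\I(e;Y'\mid u,b)\geq\frac1{8m}\sum_{u=0}^{m-2}\sum_{b=0}^1\Big\|\sqrt{K_{u+b,\,0}}-\sqrt{K_{u+1-b,\,1}}\Big\|_2^2 .
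\]
The terms of this sum are the edges of two paths of length $kn$ on the vertices $(v,e)$. Along each path, $v$ increases by one at every step and $e$ alternates. Two vertices that are $n$ steps apart carry laws with disjoint supports, because $2\Delta n>2\Delta'$. Their square roots are at distance $\sqrt2$. By the triangle and Cauchy--Schwarz inequalities, any $n$ consecutive edges contribute at least $2/n$. The sum is therefore at least $4k/n$, and
\[
\I(e;Y)\geq\frac k{2mn}\geq\frac1{4n^2}.
\]

For the last claim, part 1 gives price $1$ once $c$ is a large enough multiple of $\sqrt k$. Part 2 gives a price of at least $\Omega(k/c^2)-1$.
\end{proof}

\begin{example}
\label{ex:noise}
Independent additive noise can lose this much even without spectators. Let the outputs be independent and uniform on $\{0,2\Delta\}$, and suppose that they are the secret inputs. Releasing the constant $\Delta$ leaks nothing. Let $\varphi$ be any distribution on $\llrr{-\Delta'}{\Delta'}$, and let $n=\lfloor\Delta'/\Delta\rfloor+1$. The translate of $\varphi$ by $2\Delta n$ has support disjoint from that of $\varphi$, so $\|\sqrt\varphi-\sqrt{\varphi_{2\Delta}}\|_2\geq\sqrt2/n$. By \eqref{eq:bit}, noise with law $\varphi$ leaks at least $k/(2n^2)$ bits. Under Assumption~\ref{ass:all}, such noise thus needs $c=\Omega(\sqrt k)$ for a bounded price, whereas Method~\ref{met:round} needs only $c=O(\log\log k)$.
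\end{example}

\section{Discussion and Future Works}
\label{sec:discussion}

Method~\ref{met:round} can be evaluated inside an SMC protocol like any other function. If the predictor does not depend on the attackers' inputs, each partition can be computed in public from the values already released. The protocol then only has to locate the output among the public cut points. Computing the partitions is the expensive part. It is a forward filtering computation when the predictor is a hidden Markov model with few states, but in general it may take exponential time. Finding a good predictor is itself a clairvoyant optimisation problem.

The upper bounds extend to computations with $d$ outputs per round, each of which must meet the distortion bound. One releases the coordinates one after another, which replaces $k$ by $dk$. We have not determined the price for other norms.

Three questions about the present model remain open. The first is the factor $\log\log\log k$ between our bounds on $c_1(k,r)$. The second is the constant, between $1$ and $2$, in the bounds on $c_\infty(k,r)$. The third concerns the measures of leakage. Theorem~\ref{thm:pointwise} holds for every stream and every choice of the attackers' inputs. However, we have derived from it a comparison of Shannon leakages only for inputs fixed in advance, and we make no claim about the price for the other $(\alpha,g)$-entropies of \cite{AH18} under a given prior.

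\section{Conclusion}
\label{sec:conclusion}

Opening the outputs of a repeated secure computation as they are produced costs privacy, even when the permitted error is enlarged by a constant factor. For the case in which all honest inputs are protected, we determined the order of this cost for each such factor, for both Shannon leakage and min-entropy capacity. A deterministic rounding method comes within any constant factor above $1$ of the clairvoyant optimum, up to one bit, when the error bound is enlarged by $O(\log\log k)$. For min-entropy capacity, no online mechanism achieves this with a smaller order of enlargement. With spectators, the enlargement needed for Shannon leakage is of order $\sqrt k$, and independent additive noise attains it.

\begin{thebibliography}{99}

\bibitem{AH18} P.~Ah-Fat and M.~Huth. Optimal accuracy-privacy trade-off for secure multi-party computations. arXiv:1803.00436, 2018.

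\bibitem{LKSC18} J.~Liao, O.~Kosut, L.~Sankar and F.~P. Calmon. Privacy under hard distortion constraints. arXiv:1806.00063, 2018.

\bibitem{CH26} R.~Cont and M.~Heidari. Deterministic causal quantization with bounded error: adaptive reconstruction and entropy bounds. arXiv:2610.35933, 2026.

\bibitem{AH19} P.~Ah-Fat and M.~Huth. Scalable information-flow analysis of secure three-party affine computations. arXiv:1901.00798, 2019.

\bibitem{BBZ} A.~Baccarini, M.~Blanton and S.~Zou. Understanding information disclosure from secure computation output: a study of average salary computation. In \emph{ACM CODASPY}, 2024.

\bibitem{GP73} A.~K. Gorbunov and M.~S. Pinsker. Nonanticipatory and prognostic epsilon entropies and message generation rates. \emph{Problems of Information Transmission}, 9(3), 1973.

\bibitem{NG82} D.~L. Neuhoff and R.~K. Gilbert. Causal source codes. \emph{IEEE Transactions on Information Theory}, 28(5), 1982.

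\bibitem{LZ06} T.~Linder and R.~Zamir. Causal coding of stationary sources and individual sequences with high resolution. \emph{IEEE Transactions on Information Theory}, 52(2):662--680, 2006.

\bibitem{DO12} M.~S. Derpich and J.~{\O}stergaard. Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources. \emph{IEEE Transactions on Information Theory}, 58(5), 2012.

\bibitem{YZ12} K.~Yi and Q.~Zhang. Multidimensional online tracking. \emph{ACM Transactions on Algorithms}, 8(2), 2012.

\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{JRSS23} P.~Jain, S.~Raskhodnikova, S.~Sivakumar and A.~Smith. The price of differential privacy under continual observation. In \emph{ICML}, 2023.

\bibitem{NTU26} A.~Nikolov, H.~Tang and J.~Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

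\bibitem{Indyk01} P.~Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem{ACP08} A.~Andoni, D.~Croitoru and M.~P\u{a}tra\c{s}cu. Hardness of nearest neighbor under L-infinity. In \emph{FOCS}, 2008.

\bibitem{MNSW98} P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57(1), 1998.

\bibitem{Shtarkov87} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem{LAR24} Z.~Liu, I.~Attias and D.~M. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. In \emph{NeurIPS}, 2024.

\bibitem{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68(4), 2004.

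\bibitem{KORW08} G.~Kindler, R.~O'Donnell, A.~Rao and A.~Wigderson. Spherical cubes and rounding in high dimensions. In \emph{FOCS}, 2008.

\bibitem{ACPS12} M.~S. Alvim, K.~Chatzikokolakis, C.~Palamidessi and G.~Smith. Measuring information leakage using generalized gain functions. In \emph{IEEE CSF}, 2012.

\end{thebibliography}

\end{document}
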